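# Softmax Regression Must Sample Half Of The Classes To Keep Its Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax models with many classes are often trained by evaluating only $k$ of the $n$ negative classes of each example. Lin, Liu and Lin showed that no estimator built from such a sample is unbiased. Their result leaves open how much accuracy is lost when training on finite data. We study this question for softmax regression with bounded features and parameters, arbitrary logit offsets, and no assumption that the model is correct. The learner has $T$ examples and may choose $k$ negatives of each adaptively, where $T\to\infty$ and $\ln T=o(k)$.

If $k/n\to\rho\in(0,1)$, we prove that the minimax excess cross-entropy is $T^{-\gamma+o(1)}$ with $\gamma=\min\{1/2,\ \rho/(2-2\rho)\}$. Half of the classes are thus necessary and sufficient for the exponent $1/2$ of the full softmax. If instead $k=o(n)$ and no negative class has probability above $\kappa/n$, then $\kappa\ln T/\pi^2$ negatives suffice for this exponent, while $\kappa\ln T/(\pi^2+4)$ do not. Up to the latter number, we give the optimal exponent in closed form. The upper bounds are attained by stochastic gradient descent with explicit signed weights on the sampled classes.

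## 1 Introduction

Language models, retrieval models and recommendation systems are commonly trained with the cross-entropy loss. Given a target logit $z_0$ and negative logits $z_1,\dots,z_n$, the loss is $-\ln p_0$, where

$$p_i=\frac{e^{z_i}}{\sum_{l=0}^n e^{z_l}}. \tag{1}$$

Its gradient with respect to the model parameters is

$$\sum_{i=0}^n p_i\nabla z_i-\nabla z_0. \tag{2}$$

When $n$ is large, one evaluates only $k$ negative logits and replaces $p$ in (2) by an estimate $\hat p$. The usual choice, the sampled softmax [2], is biased. Lin, Liu and Lin [1] proved that changing the formula does not help: if the $k<n$ negatives are sampled before the logits are computed, then every estimator of $p_0$ is biased.

Unbiasedness is wanted because it would make sampled training as accurate as full training. Its failure does not tell us how much accuracy is lost. A small bias may be hidden by the statistical error, and an estimator with tiny bias may have too much variance to be useful. We therefore ask directly:

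*With $T$ examples and $k$ negatives per example, how close can any algorithm come to the minimum of the full softmax loss?*

We consider linear logits with bounded features and parameters and arbitrary offsets. Here the full softmax has worst-case excess loss $\Theta(T^{-1/2})$. For $T\to\infty$ with $\ln T=o(k)$, we obtain two results.

First, if a fraction $\rho$ of the classes is read, then the optimal worst-case excess loss is

$$T^{-\min\left\{\frac12,\ \frac{\rho}{2(1-\rho)}\right\}+o(1)}.$$

Above one half, the bias found in [1] costs only a constant factor. Below one half, every algorithm has a worse exponent. With a tenth of the classes, for instance, the best rate is $T^{-1/18+o(1)}$.

Second, suppose that $k=o(n)$ and that no negative class has probability above $\kappa/n$. The relevant quantity is then $\alpha=k/(\kappa\ln T)$. We attain the exponent

$$\frac{\arcsin\sqrt x+\sqrt{x(1-x)}}{\pi},\qquad x=\min\{1,\pi^2\alpha\}.$$

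We prove it optimal for all $\alpha$ outside the interval $(1/(\pi^2+4),\,1/\pi^2)\approx(0.072,\,0.101)$. The exponential bias bounds known for Markov chain samplers give the exponent $\min\{\alpha,1/2\}$. At $\alpha=0.05$, that is $0.05$, whereas the optimum is about $0.407$.

Section 2 discusses earlier work, and Section 3 gives the model and the theorems. Section 4 proves them, with the supporting lemmas proved in Appendix A. Section 5 concludes. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | Number of negative classes, and number that may be read per example |
| $T$, $L=\ln T$ | Number of examples, and its logarithm |
| $\kappa/n$ | Upper bound on the probability of a negative class |
| $\mathcal E$ | Minimax excess loss |
| $\rho$, $\alpha$ | Limits of $k/n$ and $k/(\kappa L)$ |
| $\langle f\rangle_c$ | The integral $\frac1{2\pi\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}f(w)\,dw$ |
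| $\lVert\mu\rVert$, $\mu^{*\ell}$ | Total variation norm and convolution power of a signed measure |

## 2 Related Works

The closest earlier work falls into three groups.

- **Reducing the bias of one gradient estimate.** Better proposal distributions reduce the bias of the sampled softmax [3, 4], and [5] compares the bias and variance of several approximations. With importance ratios at most $\kappa$, self-normalized importance sampling has bias $O(\kappa/k)$ [6]. Independent Metropolis–Hastings improves this to $O(e^{-k/\kappa})$ [7]; see [8] for a comparison. Exact sampling removes the bias but reads a random number of classes [9].

- **Analyzing the whole training procedure.** Sampled losses can be consistent when the model is correctly specified [10], which we do not assume. Other methods store one variable per example and refine it over many visits [11, 12]. Our lower bounds apply to them if $k$ counts the distinct negatives read over all visits to an example. Hu et al. [13] prove lower bounds for oracles with a prescribed bias. Our learner sees the sampled data itself and can choose its own bias.

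- **Estimating what a sample has missed.** In lossy population recovery, one estimates the frequency of a binary string when each bit is revealed with probability $\rho$. Polyanskiy, Suresh and Wu [14], and independently De, O'Donnell and Servedio [15], studied its sample complexity by complex analysis. The transition at $1/2$ and the exponent in Theorem 3.1 are those established for that problem in [14], and our lower bound adapts their test function. Their lower bound needs the string length to be at least roughly the sample size, whereas ours needs only $\ln T=o(n)$. Our upper bound must also handle arbitrary real logits and estimate a whole probability vector. Theorem 3.2 is related to support size estimation, for which Wu and Yang [16] determined the exponent up to a constant factor. We borrow their change of measure in Appendix A.4.

Our estimators use three classical ideas: representing (1) by a race of exponential or Poisson clocks [17, 18], alternating extrapolation weights [19], and Carleman's formulas for analytic continuation [20].

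## 3 Problem Definition and Main Result

An example is a list $(b_i,x_i)_{i=0}^n$ of offsets $b_i\in\mathbb R$ and features $x_i\in\mathbb R^d$ with $\|x_i\|_2\le1$. Class $0$ is the target. For a parameter $\theta$ in the Euclidean unit ball $\Theta$, the logits are $z_i=b_i+\theta^\top x_i$. A distribution over examples defines the objective

$$F(\theta)=\mathbb E[-\ln p_0(\theta)].$$

For $1\le\kappa\le n$, call the distribution *$\kappa$-admissible* if its offsets are bounded by some finite number and, almost surely,

$$p_i(\theta)\le\kappa/n\qquad\text{for all }1\le i\le n\text{ and }\theta\in\Theta. \tag{3}$$

The target probability is unrestricted, and (3) always holds when $\kappa=n$.

A *learner* knows $n,k,\kappa,T$ and receives $T$ independent examples. For each it sees $(b_0,x_0)$, and it may read $(b_i,x_i)$ for at most $k$ negative classes. Reads may be adaptive, randomized and interleaved across examples. Memory and computation are unlimited. The learner returns $\hat\theta\in\Theta$, and we define

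$$\mathcal E=\sup_d\ \inf_{\text{learner}}\ \sup_{\kappa\text{-admissible}}\Big(\mathbb E F(\hat\theta)-\min_\Theta F\Big).$$

All limits are taken along sequences of $(n,k,\kappa,T)$ satisfying

$$T\to\infty,\qquad L=\ln T=o(k). \tag{4}$$

**Theorem 3.1.** *Assume (4), $\kappa=n$, and $k/n\to\rho\in(0,1)$. Then*

$$\mathcal E=T^{-\gamma_1(\rho)+o(1)},\qquad \gamma_1(\rho)=\min\Big\{\frac12,\ \frac{\rho}{2(1-\rho)}\Big\}.$$

*If $\rho>1/2$, then $\mathcal E=\Theta(T^{-1/2})$, with constants depending on $\rho$.*

**Theorem 3.2.** *Assume (4), $k=o(n)$, and $k/(\kappa L)\to\alpha\in[0,\infty]$. Let*

$$\gamma_2(\alpha)=\frac{\arcsin\sqrt x+\sqrt{x(1-x)}}{\pi},\qquad x=\min\{1,\pi^2\alpha\}.$$

*Then $\mathcal E\le T^{-\gamma_2(\alpha)+o(1)}$. If $\alpha\le1/(\pi^2+4)$ or $\alpha\ge1/\pi^2$, then $\mathcal E=T^{-\gamma_2(\alpha)+o(1)}$.*

We do not determine the optimal exponent for the remaining values of $\alpha$. There it lies between $\gamma_2(\alpha)>0.463$ and $1/2$.

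The lower bounds already hold for $d=1$. The upper bounds hold in every dimension, and use one pass of stochastic gradient descent with non-adaptive sampling.

Two features of the model matter. As in [1], a logit is unknown until it is read, so shared structure such as that used in [3, 4] is unavailable. Also as in [1], the budget $k$ applies to every example. If only the average number of reads were limited, one could read all classes of $\lfloor kT/n\rfloor$ examples and obtain excess loss $O(\sqrt{n/(kT)})$. For $\rho<1/2$, Theorem 3.1 shows that this is polynomially better than any method that divides the budget evenly.

## 4 Main Proof

We first state the lemmas shared by the two theorems, then outline the argument, and finally prove each theorem.

### 4.1 Preliminaries

An *estimator* randomly chooses a set of negatives, reads them, and returns $\hat p\in\mathbb R^{n+1}$ supported on that set and the target. The entries of $\hat p$ may be negative.

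**Lemma 4.1.** *Suppose that an estimator chooses more than $k$ negatives with probability at most $\delta$. Suppose also that $\|\hat p\|_1\le G$ and $\|\mathbb E\hat p-p\|_1\le\beta$ for all logits satisfying (3). Then*

$$\mathcal E\le (G+1)/\sqrt T+2(\beta+G\delta).$$

Our estimators rank the sampled classes and weight them by rank. The weights are mixtures of the geometric sequences

$$g_r(w)=\frac1w\Big(1-\frac1w\Big)^r,\qquad r=0,1,2,\dots$$

**Lemma 4.2.** *If $\operatorname{Re}w>1/2$, then*

$$\sum_rg_r(w)=1,\qquad \sum_r|g_r(w)|\le\frac{|w|}{\operatorname{Re}w-1/2}. \tag{5}$$

*For every $w\ne0$ and for binomial and Poisson indices,*

$$q\,\mathbb E\,g_{\mathrm{Bin}(j,q)}(w)=g_j(w/q),\qquad \mathbb E\,g_{\mathrm{Poi}(u)}(w)=e^{-u/w}/w. \tag{6}$$

For the lower bounds, an example has $J$ *hard* negatives, whose logits are very large. The loss depends on whether $J\ge1$, but the learner sees only the hard negatives that it reads.

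**Lemma 4.3.** *Let $(J,S)$ be random, where $|S|\le1$ and $J$ is an integer in $\{0\}\cup[n/\kappa,n]$. Mark $J$ of $n$ items, and let $N$ count the marked items in an independent uniform sample of $k$ distinct items. If*

$$\mathbb E\big[\mathbb E[S\mid N]^2\big]\le\frac1{2T},$$

*then $\mathcal E\ge\frac14\mathbb E[S\,\mathbf 1_{J\ge1}]$. In particular, $\mathcal E\ge1/(4\sqrt{2T})$ always holds.*

We obtain such pairs from analytic functions. Let $\rho=\lim k/n\in[0,1)$.

- If $\rho>0$, put $\mathcal A=\{0,\rho,2\rho,\dots\}$, $N_\Lambda\sim\mathrm{Bin}(\Lambda/\rho,\rho)$ and $Q_s(\Lambda)=(1-\rho s)^{\Lambda/\rho}$.
- If $\rho=0$, put $\mathcal A=[0,\infty)$, $N_\Lambda\sim\mathrm{Poi}(\Lambda)$ and $Q_s(\Lambda)=e^{-s\Lambda}$, and read $1/\rho$ as $\infty$.

In both cases $Q_s(\Lambda)=\mathbb E(1-s)^{N_\Lambda}$ for $\Lambda\in\mathcal A$.

**Definition 4.4.** Let $\lambda\ge0$ and $M,\gamma>0$. A finite real signed measure $\mu$ on $\mathcal A$, with transform $\psi(s)=\int Q_s\,d\mu$, is a *$(\lambda,M,\gamma)$-seed* if the following hold.

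1. The measure $\mu$ is supported on $[\lambda,\infty)$, and $\|\mu^{*\ell}\|\le e^{o(\ell)}$ as $\ell\to\infty$.
2. The function $\psi$ extends analytically to a neighborhood of the disc $|s-1|\le1$. It satisfies $|\psi|<e^{-M/2}$ on this disc and vanishes to order at least $\lambda$ at $s=1$.
3. For some real $s\in(0,1/\rho)$, we have $|\psi(s)|>e^{-\gamma M}$.

**Lemma 4.5.** *Assume (4), and suppose that a $(\lambda,M,\gamma)$-seed exists. Then $\mathcal E=\Omega(T^{-\gamma})$ in each of the following cases:*

*(a) $\rho>0$, $\kappa=n$ and $\lambda=0$;*

*(b) $\rho=0$ and $k/(\kappa L)\to\alpha<\lambda/M$.*

### 4.2 Sketch of Proof for Theorems 3.1 and 3.2

1. The vector $p$ is the law of the winner of a random race among all classes. We run the race on the sample and give weight $c_r$ to the entrant with $r$ entrants ahead of it.
2. We write $c_r$ as an integral of $g_r(w)$ along a vertical line just to the right of $\operatorname{Re}w=1/2$. By (5), the integrand on this line controls $\|\hat p\|_1$.
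3. After taking expectations with (6), we can move the line to the left. The integrand on the new line controls the bias.
4. For each lower bound, we construct a seed whose transform decays across this strip at the rate at which the integrand grows.

Signed weights are what make the bias small. If $\hat p$ is a probability vector supported on the classes read, then its worst-case bias is at least the probability of missing all of $\lceil n/\kappa\rceil$ hard negatives. This probability is at least $1-k/n$ in Theorem 3.1. In Theorem 3.2 with $0<\alpha<\infty$, it is at least $T^{-\alpha-o(1)}$.

### 4.3 Proof of Theorem 3.1

**The estimator.** Fix $q\in(0,\rho)$ and a summable real sequence $(c_r)$. Include each of the $n+1$ classes independently with probability $q$. Give an included class $i$ the score $E_ie^{-z_i}$, where the $E_i$ are independent standard exponential variables. Set $\hat p_i=c_r$ if exactly $r$ included classes have smaller scores. Set $\hat p_i=0$ for the classes not included.

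Clearly $\|\hat p\|_1\le\sum_r|c_r|$. By a Chernoff bound, more than $k$ negatives are included with probability $\delta=e^{-\Omega(k)}$. By (4), this is eventually below every fixed power of $1/T$.

To bound the bias, give scores to all classes and condition on them. A class with exactly $j$ classes ahead of it has expected weight

$$\varphi_j=q\,\mathbb E\,c_{\mathrm{Bin}(j,q)}.$$

Class $i$ has the smallest of all scores with probability $p_i$. Averaging over the scores therefore gives

$$\|\mathbb E\hat p-p\|_1\le\sum_{j\ge0}|\varphi_j-\mathbf 1_{j=0}|. \tag{7}$$

**Upper bound for $\rho>1/2$.** Choose $q\in(1/2,\rho)$ and $c_r=g_r(q)$. Then $\sum_r|c_r|=1/(2q-1)$, and (6) gives $\varphi_j=g_j(1)=\mathbf 1_{j=0}$. Lemma 4.1 applies with $\beta=0$ and yields $\mathcal E=O(T^{-1/2})$.

**Upper bound for $\rho\le1/2$.** Now $q<1/2$. Define

$$\Psi(w)=\frac1{w-q}\exp\Big(\frac{L(w-q)}{1-q}+(w-q)^2\Big),\qquad c_r=\langle g_r\Psi\rangle_{1/2+1/L}.$$

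The weights are real by conjugate symmetry. The quadratic term makes $\Psi$ decay like a Gaussian along vertical lines. This justifies the contour shift and the exchanges of sums and integrals below.

By (5),

$$\sum_r|c_r|=O\big(L\,T^{(1/2-q)/(1-q)}\big)=O\big(L\,T^{1/2-\gamma_1(q)}\big).$$

By (6), $\varphi_j=\langle g_j(w/q)\Psi(w)\rangle_{1/2+1/L}$. For large $L$, move the line to $\operatorname{Re}w=q/2+1/L$. The only pole crossed is $w=q$, with residue $g_j(1)=\mathbf 1_{j=0}$. On the new line, (5) gives $\sum_j|g_j(w/q)|\le L|w|$. Hence

$$\sum_j|\varphi_j-\mathbf 1_{j=0}|=O\big(L\,T^{-q/(2(1-q))}\big)=O\big(L\,T^{-\gamma_1(q)}\big).$$

Lemma 4.1 and (7) give $\mathcal E=O(L\,T^{-\gamma_1(q)})$. Letting $q\uparrow\rho$ proves the upper bound.

**Lower bound.** For $\rho\ge1/2$, use the last statement of Lemma 4.3. For $\rho<1/2$, fix $t\in(0,1)$ and let

$$f(\zeta)=\exp\Big(-\frac{1+t\zeta}{1-t\zeta}\Big)=\sum_{j\ge0}f_j\zeta^j.$$

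Let $\mu$ have mass $f_j$ at $j\rho$, so that $\psi(s)=f(1-\rho s)$. Since $|f|\le1$ on $|\zeta|<1/t$, the $j$th coefficient of $f^\ell$ has modulus at most $t^j$. Thus $\|\mu^{*\ell}\|\le1/(1-t)$.

As $s$ ranges over $|s-1|\le1$, the point $t(1-\rho s)$ ranges over the disc with diameter $[t(1-2\rho),t]$. The map $\zeta\mapsto(1+\zeta)/(1-\zeta)$ sends this disc to a disc symmetric about the real axis, so

$$-\ln|\psi(s)|\ge\frac{1+t(1-2\rho)}{1-t(1-2\rho)}.$$

The right side tends to $(1-\rho)/\rho$ as $t\uparrow1$. Also, $\psi(s)\to e^{-1}$ as $s\uparrow1/\rho$.

A $(0,M,\gamma)$-seed therefore exists whenever $M<2(1-\rho)/\rho$ and $\gamma>1/M$. Lemma 4.5(a) gives $\mathcal E=\Omega(T^{-\gamma})$ for every $\gamma>\gamma_1(\rho)$. ∎

### 4.4 Proof of Theorem 3.2

Both bounds use the function

$$H(w)=w+a\pi\cot(\pi w),\qquad 0<a<1/\pi^2.$$

Define $w_*\in(0,1/2)$ by $\sin(\pi w_*)=\pi\sqrt a$. Direct calculation gives

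$$H'(w_*)=0,\qquad H''(w_*)>0,\qquad H(w_*)=\gamma_2(a). \tag{8}$$

We also use

$$\operatorname{Re}\cot\pi(c+\mathrm i\tau)=\frac{\sin2\pi c}{\cosh2\pi\tau-\cos2\pi c} \tag{9}$$

and

$$\operatorname{Re}(\pi\cot\pi w)\le\operatorname{Re}(1/w)\qquad\text{for }0<\operatorname{Re}w\le1/2. \tag{10}$$

To see (10), note that $1/w-\pi\cot\pi w$ is analytic and bounded on the closed strip. Its real part is zero on the left boundary and positive on the right boundary.

**The estimator.** If $\alpha=0$, the upper bound is trivial because $F$ is $2$-Lipschitz. Otherwise fix $0<a<\min\{\alpha,1/\pi^2\}$. Choose a constant $\eta>0$ such that $k'=(1-\eta)k$ eventually satisfies $k'/\kappa\ge aL$.

Draw $\mathrm{Poi}(k')$ negatives uniformly with replacement. Give each draw of class $i$ the score $Ue^{-z_i}$, with a fresh uniform $U\in(0,1)$. Give the target an independent Poisson process of scores on $(0,\infty)$ with rate $(k'/n)e^{z_0}$; this needs no further reads. The number of draws exceeds $k$ with probability $\delta=e^{-\Omega(k)}$.

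Let $(c_r)$ be summable with $\sum_rc_r=1$. For every $r\ge0$, add $c_r$ to the entry of $\hat p$ for the class with the $(r+1)$st smallest score. Then $\|\hat p\|_1\le\sum_r|c_r|$. Only finitely many scores need to be generated, because $\hat p_0=1-\sum_{i\ge1}\hat p_i$.

The scores of a negative class $i$ form a Poisson process with rate $(k'/n)e^{z_i}$ on $(0,e^{-z_i})$. Reparametrize all scores by their cumulative total intensity $u$. They become a unit-rate Poisson process on $(0,\infty)$, in which a point at $u$ has a class label with some law $P_u$.

Below the score $\min_{i\ge1}e^{-z_i}$, all rates are proportional to $e^{z_i}$. Thus $P_u=p$ for $u<k'/(n\max_{i\ge1}p_i)$. By (3), this includes every $u<aL$.

The $(r+1)$st point has density $\Pr(\mathrm{Poi}(u)=r)$. With $\varphi(u)=\mathbb E\,c_{\mathrm{Poi}(u)}$, we therefore have $\mathbb E\hat p=\int_0^\infty\varphi(u)P_u\,du$ and $\int_0^\infty\varphi=1$. It follows that

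$$\|\mathbb E\hat p-p\|_1\le2\int_{aL}^\infty|\varphi(u)|\,du. \tag{11}$$

**Upper bound.** Define

$$\Psi(w)=e^{LH(w)+w^2},\qquad Z=\langle\Psi\rangle_{1/2+1/L},\qquad c_r=Z^{-1}\langle g_r\Psi\rangle_{1/2+1/L}.$$

Lines of integration can be moved freely within $0<\operatorname{Re}w<1$. By (9), $\operatorname{Re}H(w_*+\mathrm i\tau)$ is strictly decreasing in $|\tau|$. Laplace's method on this line, together with (8), gives

$$Z=(1+o(1))\,\frac{e^{w_*^2}\,T^{\gamma_2(a)}}{\sqrt{2\pi LH''(w_*)}}. \tag{12}$$

So the weights are well defined and real for large $T$, and they sum to one by (5).

On $\operatorname{Re}w=1/2+1/L$, the expression (9) is nonpositive, so $|e^{LH(w)}|\le e\sqrt T$. By (5),

$$\sum_r|c_r|=O(L\sqrt T/Z).$$

Next, (6) and a contour shift give

$$\varphi(u)=Z^{-1}\big\langle e^{-u/w}\,\Psi(w)/w\big\rangle_{1/L}.$$

On this line, (10) implies

$$\int_{aL}^\infty\big|e^{-u/w+LH(w)}\big|\,du\le e\int_{aL}^\infty e^{-(u-aL)\operatorname{Re}(1/w)}\,du=eL|w|^2.$$

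The bias in (11) is therefore $O(L/Z)$. Lemma 4.1 and (12) give $\mathcal E=O(L^{3/2}T^{-\gamma_2(a)})$. Letting $a\uparrow\min\{\alpha,1/\pi^2\}$ proves the upper bound.

**Lower bound: a potential.** For $\alpha\ge1/\pi^2$, use the last statement of Lemma 4.3. Now let $\alpha\le1/(\pi^2+4)$, and fix $a>0$ with $\alpha\le a\le1/(\pi^2+4)$. On the right half-plane, define

$$W(w)=\begin{cases}\operatorname{Re}H(w),&0<\operatorname{Re}w\le1/2,\\[2pt] \frac12+a\ln\big|\frac{w}{w-1}\big|,&\operatorname{Re}w\ge1/2.\end{cases}$$

Both expressions equal $1/2$ on the common line. At $1/2+\mathrm i\tau$, the horizontal derivative from the left minus that from the right is

$$D(\tau)=1-\frac{a\pi^2}{\cosh^2\pi\tau}-\frac{a}{1/4+\tau^2}.$$

The condition $a\le1/(\pi^2+4)$ ensures that $0\le D\le1$.

Let $\nu$ be the positive measure with density $D(\tau)/(2\pi)$ on this line and an atom of mass $a$ at $1$. Let

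$$K(w,\omega)=\ln\Big|\frac{w+\bar\omega}{w-\omega}\Big|\ge0$$

be the Green function of the half-plane. We claim that

$$W(w)=a\operatorname{Re}(1/w)+\int K(w,\omega)\,d\nu(\omega). \tag{13}$$

Both sides have distributional Laplacian $-2\pi\nu$, so their difference is harmonic. The line contributes at most

$$\frac1{2\pi}\int_{\mathbb R} K(w,\tfrac12+\mathrm i\tau)\,d\tau=\min\{\operatorname{Re}w,\tfrac12\}$$

to the integral. The function $W(w)-a\operatorname{Re}(1/w)-aK(w,1)$ is bounded and tends to zero on the imaginary axis. The difference is thus a bounded harmonic function with zero boundary values, which proves (13).

**Lower bound: the seed.** Fix $\eta\in(0,1/6)$, and let $\Gamma=\{1/2+\mathrm i\tau:|\tau|\le e/\eta\}$. Obtain $\nu'$ from $\nu$ by deleting the part of the line with $|\tau|>Y$. For $Y$ large enough, this lowers the integral in (13) by at most $\eta$ on $\Gamma$.

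For each positive integer $R$, choose a finite multiset $\Omega_R$ that is closed under conjugation. It consists of $\lceil aR\rceil$ copies of $1$ and of quantiles of the density on the remaining segment, chosen so that $R^{-1}\sum_{\omega\in\Omega_R}\delta_\omega$ converges weakly to $\nu'$.

For large $R$, uniformly over $w\in\Gamma$,

$$\frac1R\sum_{\omega\in\Omega_R}K(w,\omega)\ge\int K(w,\omega)\,d\nu'(\omega)-\eta. \tag{14}$$

Indeed, the kernel $\min\{K,C\}$ is jointly continuous, so its integrals converge uniformly on $\Gamma$. Since $D$ is bounded, the error caused by this truncation tends to zero uniformly as $C\to\infty$. At $w_*$, which is outside the support of $\nu'$, the left side of (14) converges to $\int K(w_*,\omega)\,d\nu'(\omega)$.

Define

$$\psi(s)=e^{-aRs}\Big(\frac{s}{s+\eta}\Big)^R\prod_{\omega\in\Omega_R}\frac{1-\omega s}{1+\bar\omega s}.$$

The rational factor has real coefficients, is finite at infinity, and has all its poles in $\operatorname{Re}s<0$. By partial fractions, it is the Laplace transform of an element of $\mathbb R\delta_0+L^1[0,\infty)$. Its modulus is at most one on $\operatorname{Re}s\ge0$. Gelfand's spectral radius formula in this convolution algebra then bounds the norm of the $\ell$th power by $e^{o(\ell)}$. The factor $e^{-aRs}$ shifts the support to $[aR,\infty)$. This gives condition 1 of Definition 4.4 with $\lambda=aR$.

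For $s=1/w$, we have

$$-\frac1R\ln|\psi(s)|=a\operatorname{Re}(1/w)+\ln|1+\eta w|+\frac1R\sum_{\omega\in\Omega_R}K(w,\omega). \tag{15}$$

All three terms are nonnegative. On $\Gamma$, their sum is at least $1/2-2\eta$ by (13) and (14). On the rest of the line $\operatorname{Re}w=1/2$, the second term alone is at least one.

This line corresponds to the circle $|s-1|=1$ without the point $s=0$, where $\psi$ vanishes. By the maximum principle, $|\psi|\le e^{-R(1/2-2\eta)}$ on the disc. Moreover, $\psi$ vanishes to order $\lceil aR\rceil$ at $s=1$. Finally, for large $R$, the value of (15) at $w_*$ is at most $W(w_*)+\eta=\gamma_2(a)+\eta$.

We have obtained a seed with

$$\lambda=aR,\qquad M=(1-6\eta)R,\qquad\gamma=\frac{\gamma_2(a)+2\eta}{1-6\eta}.$$

Since $\lambda/M>a\ge\alpha$, Lemma 4.5(b) gives $\mathcal E=\Omega(T^{-\gamma})$. Let $\eta\downarrow0$. Take $a=\alpha$ if $\alpha>0$, and let $a\downarrow0$ if $\alpha=0$. ∎

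## 5 Conclusions

We measured the worst-case cost of sampling classes by the loss reached after training, for softmax regression with a per-example budget and $\ln T=o(k)$. With unrestricted offsets, the optimal exponent equals that of the full softmax exactly when at least half of the classes can be read. With $k=o(n)$ and negative probabilities at most $\kappa/n$, the corresponding threshold lies asymptotically between $\kappa\ln T/(\pi^2+4)$ and $\kappa\ln T/\pi^2$, and the exponent is determined outside this interval. Locating the threshold within the interval remains open, as does the empirical behavior of the estimators.

## A Proof of Lemmas

### A.1 Proof of Lemma 4.1

If more than $k$ negatives are chosen, read none and return $\hat p=0$. The bias is then at most $\beta'=\beta+G\delta$.

At step $t$, apply the estimator to example $t$ at the current parameter $\theta_t$, and put $v_t=\sum_i\hat p_ix_i-x_0$. Then $\|v_t\|_2\le G+1$. By (2), the conditional mean of $v_t$ given the past is within $\beta'$ of $\nabla F(\theta_t)$.

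Run projected gradient descent from $\theta_1=0$ with step size $\eta=1/((G+1)\sqrt T)$. For a minimizer $\theta^*$ of $F$ on $\Theta$,

$$\sum_{t=1}^Tv_t^\top(\theta_t-\theta^*)\le\frac1{2\eta}+\frac{\eta T(G+1)^2}2=(G+1)\sqrt T.$$

Take expectations and use $\|\theta_t-\theta^*\|_2\le2$. By convexity of $F$, the average iterate has expected excess loss at most $(G+1)/\sqrt T+2\beta'$. ∎

### A.2 Proof of Lemma 4.2

Put $\zeta=1-1/w$. Then $1-|\zeta|^2=(2\operatorname{Re}w-1)/|w|^2$. Summing the geometric series and using $1/(1-|\zeta|)\le2/(1-|\zeta|^2)$ gives (5). The generating functions $\mathbb E\,\zeta^{\mathrm{Bin}(j,q)}=(1-q/w)^j$ and $\mathbb E\,\zeta^{\mathrm{Poi}(u)}=e^{-u/w}$ give (6). ∎

### A.3 Proof of Lemma 4.3

Put $\varepsilon=\mathbb E[S\mathbf 1_{J\ge1}]$, which we may assume is positive. For $v\in\{-1,1\}$ and $b>0$, define a distribution with $d=1$ as follows.

Draw $(J,S)$ and choose $J$ hard negatives uniformly. Hard negatives have offset $b$, the other negatives have offset $-b$, and all negatives have feature zero. The target has offset zero and a feature $\xi\in\{-1,1\}$ with $\mathbb E[\xi\mid J,S]=vS/2$, drawn independently of the hard positions.

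The largest negative logit is shared by at least $n/\kappa$ classes, so (3) holds.

The loss of an example is $\ln(1+Ae^{-\theta\xi})$, where $A=Je^b+(n-J)e^{-b}$. Up to an error $O(ne^{-b})$, this is zero when $J=0$ and $\ln A-\theta\xi$ when $J\ge1$. Hence the excess loss at $\theta$ is

$$\frac\varepsilon2(1-v\theta)+O(ne^{-b}). \tag{16}$$

Because the hard positions are uniform, the answers to successive new reads have the law of successive entries of a uniformly shuffled list, whichever classes are requested. The first $k$ entries can be simulated from $N$ without knowing $v$. It therefore suffices to consider a learner that observes $T$ independent copies of $(N,\xi)$.

The law of $N$ does not depend on $v$. Given $N$, the mean of $\xi$ is $vu$, where $u=\mathbb E[S\mid N]/2$ and $|u|\le1/2$. The conditional KL divergence between the two hypotheses is

$$u\ln\frac{1+u}{1-u}\le4u^2=\mathbb E[S\mid N]^2.$$

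The total divergence is thus at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so the average over $v$ of $\mathbb E_v[v\hat\theta]$ is at most $1/2$. Letting $b\to\infty$ in (16) gives $\mathcal E\ge\varepsilon/4$.

For the last statement, take $J=n$ and $S=1/\sqrt{2T}$. ∎

### A.4 Proof of Lemma 4.5

**Step 1: one group.** Let $\mu_\ell=\mu^{*\ell}$, whose transform is $\psi^\ell$. Put $\Delta_r=\int\Pr(N_\Lambda=r)\,d\mu_\ell(\Lambda)$, so that

$$\sum_r\Delta_r\zeta^r=\psi(1-\zeta)^\ell.$$

By condition 2 of Definition 4.4, $\Delta_r=0$ for $r<\ell\lambda$. The same condition and Cauchy's estimate give a constant $c>0$, independent of $\ell$, with

$$|\Delta_r|\le e^{-\ell(M/2+c)}(1+c)^{-r}.$$

Let $A=2\max\{1,\|\mu_\ell\|\}=e^{o(\ell)}$, and let $\Lambda^{(r)}$ be the least element of $\mathcal A$ that is at least $r$. The measure

$$\frac{|\mu_\ell|}A+\sum_{r\ge\ell\lambda}\frac{\delta_{\Lambda^{(r)}}}{4(r+1)^2}$$

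has mass below one. Choose a probability measure $B$ on $\mathcal A\cap[\ell\lambda,\infty)$ that is at least this measure. Put $\sigma=A^{-1}\,d\mu_\ell/dB$, so that $|\sigma|\le1$.

Let $\Lambda\sim B$. Stirling's formula gives $\Pr(N_\Lambda=r)\ge c'(r+1)^{-3}$ for $r\ge\ell\lambda$, where $c'>0$ depends only on $\rho$. Therefore

$$\chi:=\mathbb E\big[\mathbb E[\sigma(\Lambda)\mid N_\Lambda]^2\big]=\sum_{r\ge\ell\lambda}\frac{\Delta_r^2}{A^2\Pr(N_\Lambda=r)}=O\big(e^{-\ell(M+2c)}\big).$$

Also, $\mathbb E[\sigma(\Lambda)Q_s(\Lambda)]=\psi(s)^\ell/A$. By condition 3, we can fix $\ell$ and a compact interval $I\subset(0,1/\rho)$ of positive length such that

$$\chi<e^{-M\ell},\qquad\big|\mathbb E[\sigma(\Lambda)Q_s(\Lambda)]\big|>e^{-\gamma M\ell}\quad\text{for }s\in I. \tag{17}$$

From now on, $\ell$, $B$, $\sigma$ and $I$ are fixed while $T\to\infty$.

**Step 2: many groups.** Let $m$ be the least even integer that is at least $L/(M\ell)$. Put $\rho_n=k/n$ and $n_1=\lfloor(n-1)/m\rfloor$. By (4), $\rho_nn_1\to\infty$.

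Among $n-1$ items, fix $m$ disjoint groups of size $n_1$. Draw $\Lambda_1,\dots,\Lambda_m$ independently from $B$. In group $i$, mark $j_i$ uniformly chosen items, where

$$j_i=\min\{\Lambda_i/\rho,\ n_1\}\ \text{ in case (a)},\qquad j_i=\min\{\lceil\Lambda_i/\rho_n\rceil,\ n_1\}\ \text{ in case (b)}.$$

Set $S'=\prod_i\sigma(\Lambda_i)$. Sample $k-1$ of the $n-1$ items uniformly without replacement. Let $N'$ be the number of marked items sampled, and let $k_i$ be the number of items sampled from group $i$.

Let $\chi_n(l)$ be the second moment of the conditional mean of $\sigma(\Lambda_1)$, given the number of marked items among $l$ items sampled from group $1$. This lies in $[0,1]$. It is nondecreasing in $l$, because a smaller sample can be simulated from a larger one.

Given $k_1,\dots,k_m$, the groups are independent. Revealing these numbers and the marked count in every group can only increase the second moment of a conditional mean. Hence

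$$\mathbb E\big[\mathbb E[S'\mid N']^2\big]\le\mathbb E\prod_{i=1}^m\chi_n(k_i)\le\big(\mathbb E\chi_n(k_1)\big)^m. \tag{18}$$

The second inequality uses negative association of multivariate hypergeometric counts [21]: for nonnegative nondecreasing functions of distinct counts, the expectation of the product is at most the product of the expectations.

The variance of $k_1$ is at most its mean, so $k_1/(\rho_nn_1)\to1$ in probability. Consider any sequence $l$ with $l/(\rho_nn_1)\to1$. For each fixed value of $\Lambda_1$, the hypergeometric marked count converges in total variation to $N_{\Lambda_1}$. By dominated convergence, its joint law with $\Lambda_1$ also converges in total variation.

For any count $X$,

$$\mathbb E\big[\mathbb E[\sigma\mid X]^2\big]=\max_{|f|\le1}\mathbb E\big[2\sigma f(X)-f(X)^2\big],$$

and the right side is continuous in total variation. Thus $\mathbb E\chi_n(k_1)\to\chi$. By (17) and (18), there is $c''>0$ such that eventually

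$$\mathbb E\big[\mathbb E[S'\mid N']^2\big]\le T^{-1-c''}. \tag{19}$$

Dominated convergence also gives $\mathbb E[\sigma(\Lambda_1)(1-\rho_ns)^{j_1}]\to\mathbb E[\sigma(\Lambda_1)Q_s(\Lambda_1)]$ uniformly on $I$. Put $j=1+\sum_ij_i\le n$. Since $m$ is even, the integrand below is nonnegative, and (17) gives

$$\mathbb E\frac{S'}j=\rho_n\int_0^{1/\rho_n}\Big(\mathbb E\big[\sigma(\Lambda_1)(1-\rho_ns)^{j_1}\big]\Big)^m ds\ge\rho_n|I|\,e^{-\gamma M\ell m}=\Omega(\rho_nT^{-\gamma}). \tag{20}$$

**Step 3: adding examples without hard negatives.** Put $h=1$ in case (a) and $h=m\ell\lambda/\rho_n$ in case (b). Eventually

$$j\ge h\ge n/\kappa.$$

In case (b), the first inequality follows from $\Lambda_i\ge\ell\lambda$ and $\rho_nn_1\to\infty$. The second follows from $m\ell\lambda\ge L\lambda/M\ge k/\kappa$. In both cases, $h\rho_n$ is bounded below by a positive constant and is $O(L)$.

Given the $\Lambda_i$, set $(J,S)=(j,S')$ with probability $h/(2j)$. Otherwise set $(J,S)=(0,s_0)$ for a constant $s_0$. Define $N$ as in Lemma 4.3. Since $\Pr(J=0)\ge1/2$, we can choose $s_0\in[-1,1]$ so that $\mathbb E[S\mid N=0]=0$.

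For $r\ge1$,

$$\frac{h}{2j}\cdot\frac{\binom jr\binom{n-j}{k-r}}{\binom nk}=\frac{h\rho_n}{2r}\cdot\frac{\binom{j-1}{r-1}\binom{n-j}{k-r}}{\binom{n-1}{k-1}}.$$

Consequently,

$$\Pr(N=r)=\frac{h\rho_n}{2r}\Pr(N'=r-1),\qquad\mathbb E[S\mid N=r]=\mathbb E[S'\mid N'=r-1].$$

By (19) and (20),

$$\mathbb E\big[\mathbb E[S\mid N]^2\big]=O(L\,T^{-1-c''}),\qquad\mathbb E[S\mathbf 1_{J\ge1}]=\frac h2\,\mathbb E\frac{S'}j=\Omega(T^{-\gamma}).$$

For large $T$, Lemma 4.3 applies and gives $\mathcal E=\Omega(T^{-\gamma})$. ∎
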